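# Sketched Regression Gradients: The Price of Being a Derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear least squares (LLS) problem with an $n\times d$ matrix, $n\gg d$, can be solved approximately from a sketch whose size does not depend on $n$. When the solver sits inside a larger differentiable program, gradients can be passed back through it in two ways: **(a)** by applying automatic differentiation (AD) to the sketched code, or **(b)** by sketching the formula for the exact gradient. The first gives a true derivative, but an inaccurate one. The second is accurate, but need not be the derivative of anything. We ask what it costs for any sketched algorithm to have both properties. With an oblivious sketch and $k$ further passes of matrix-vector products, $O(d\epsilon^{-2/k})$ rows suffice for a gradient with relative root mean square error $\epsilon$. If the gradient must also be a true derivative, we show that $\Theta\big(d\,(n/(d\epsilon^2))^{1/(k+1)}\big)$ rows are necessary and sufficient, for constant $k$, small $\epsilon$ and $d/\epsilon^2\le n\le\epsilon^2d^2$. With one pass, the size rises from $d/\epsilon^2$ to $\sqrt{nd}/\epsilon$. The lower bound holds for all adaptive randomized algorithms. Some restriction on $n$ is unavoidable: with logarithmically many products in a single pass, $\mathrm{poly}(d,1/\epsilon,\log n)$ rows always suffice.

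## 1 Introduction

Least squares solvers often serve as layers in programs trained by gradient methods, and sketching is a standard way to make them cheap (Sarlós, 2006; Woodruff, 2014). Liao, Pearlmutter, Potluru and Woodruff (2020) compared the two orders in which one can sketch and differentiate. Both behave well in forward mode. In reverse mode, their bound for "sketch and differentiate" contains the large quantity $\|I-S^{\mathrm T}S\|$, where $S$ is the sketching matrix. Their bound for "differentiate and sketch" does not.

One might blame the particular solver being differentiated, and look for a better one whose derivative is accurate as it stands. Such a solver would be useful, since line searches, finite difference checks and nested differentiation all presume that the computed gradient is the gradient of some function. We show that the obstacle does not depend on the solver, and we quantify it. We first describe the gradient to be computed and the class of algorithms.

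### 1.1 Linear Regression and Its Gradient

Let $Z=[A\ \ b]\in\mathbb R^{n\times(d+1)}$ have full column rank. Put $M=A^{\mathrm T}A$, $y=\mathrm{LLS}(A,b)=M^{-1}A^{\mathrm T}b$ and $r=b-Ay$. Given a sensitivity $\bar y\in\mathbb R^d$, reverse mode must return the gradient $\bar Z$ of $f(Z)=\bar y^{\mathrm T}y$. With $z=M^{-1}\bar y$, $w=(-y,1)$ and $u=(z,0)$, the normal equations give
$$\mathrm df=u^{\mathrm T}\,\mathrm d(Z^{\mathrm T}Z)\,w,\qquad \bar Z=Z(wu^{\mathrm T}+uw^{\mathrm T}).\tag{1}$$
We measure gradients in the norm $\|X\|_Z=\|XZ^{\mathrm T}\|_F$. This is the Frobenius norm after the columns of $Z$ have been orthonormalized, so no condition numbers will appear. Since $r\perp Az$,
$$\|\bar Z\|_Z^2=2\|r\|^2\|Az\|^2.\tag{2}$$

### 1.2 Sketched Gradient Rules

**Definition 1.** *Let $d+2\le m\le n$ and $k,q\ge1$. An $(m,k,q)$-rule receives $\bar y$ and a random seed, chooses $S\in\mathbb R^{m\times n}$ of rank $m$, and is given $SZ$. It then makes $k$ passes. In each pass it chooses up to $q$ vectors $v$ and learns the products $Zv$, and then chooses up to $q$ vectors $v'$ and learns the products $Z^{\mathrm T}v'$. It outputs $G\in\mathbb R^{n\times(d+1)}$. The rule has error $\epsilon$ if, for every $\bar y$ and every $Z$ of full column rank,*
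$$\mathbb E\,\|G-\bar Z\|_Z^2\le\epsilon^2\|\bar Z\|_Z^2 .$$

Each choice may be any Borel function of what the rule has seen, and computation is free. Several oblivious sketches can be stacked into one. The definition thus covers sketch-and-solve, sketch-and-precondition (Rokhlin and Tygert, 2008) and the iterative Hessian sketch (Pilanci and Wainwright, 2016).

### 1.3 Conservative Rules

**Definition 2.** *A rule is conservative if, for each seed and each $\bar y$, there is a Borel function $F$ on $\mathcal U=\{Z: SZ\text{ has full column rank}\}$ such that, for every segment $[Z,Z']\subset\mathcal U$,*
$$F(Z')-F(Z)=\int_0^1\big\langle G(Z+t(Z'-Z)),\,Z'-Z\big\rangle\,\mathrm dt .$$

The rule need not be able to evaluate $F$. Reverse AD applied to a $k$-pass solver built from smooth operations gives a conservative rule with $2k$ passes. Operations such as ReLU and max may also be used (Bolte and Pauwels, 2021). Custom derivative rules and stop-gradient operations can break conservativeness.

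### 1.4 Our Contributions

In this model we:

- prove a trade-off between sketch size and passes for every accurate conservative rule, which separates such rules polynomially from unrestricted ones;
- show that differentiating the iterative Hessian sketch attains this trade-off for a constant number of passes, as long as $n\le\epsilon^2d^2$;
- construct a conservative one-pass rule whose sketch size depends only logarithmically on $n$, so the trade-off cannot extend to all $n$.

## 2 Main Results

In the upper bounds, a value of $m$ above $n$ is replaced by $n$, with $S=I$.

**Theorem 3.** *Let $1\le k\le d$ and $0<\epsilon<1$.*

*(a) There is a conservative $(m,k,2)$-rule with error $\epsilon$ and $m=O\big(d\,(n/(d\epsilon^2))^{1/(k+1)}\big)$.*

*(b) There is an $(m,k,2)$-rule with error $\epsilon$ and $m=O(d\,\epsilon^{-2/k})$.*

Both rules come from known algorithms. Our main result is that the gap between them is forced.

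**Theorem 4.** *There are absolute constants $c,\epsilon_0>0$ such that every conservative $(m,k,q)$-rule with error $\epsilon\le\epsilon_0$ satisfies*
$$m\ \ge\ \frac{c}{k^5}\,\min\big\{n,\ d\,\Delta^{1/(k+1)}\big\},\qquad \Delta=\min\Big\{\frac{n}{d\epsilon^2},\ \frac dq\Big\}.$$

**Corollary 5.** *Let $\epsilon\le\epsilon_0$.*

*(a) For constant $k$, constant $q\ge2$ and $d/\epsilon^2\le n\le\epsilon^2d^2$, the least sketch size of a conservative rule with error $\epsilon$ is $\Theta\big(d\,(n/(d\epsilon^2))^{1/(k+1)}\big)$.*

*(b) Fix $\epsilon$, $\gamma>1$ and $a>0$. Let $n=\Theta(d^\gamma)$, $m=\Theta(d\log^a d)$ and $2\le q\le\sqrt d$. For large $d$, one pass suffices for error $\epsilon$, while the least number of passes of a conservative rule is $\Theta(\log d/\log\log d)$.*

*Proof.* The upper bounds are Theorem 3. In (a), $\Delta=\Theta(n/(d\epsilon^2))$ and $d\Delta^{1/(k+1)}\le n$. In (b), $\Delta=d^{\Omega(1)}$. If $k\le\log d$, Theorem 4 therefore gives $d^{\Omega(1/k)}=O(\log^{a+5}d)$. □

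The term $d/q$ in $\Delta$ cannot be dropped, as the next theorem shows.

**Theorem 6.** *For $0<\epsilon<1$ there is a conservative $(m,1,q)$-rule with error $\epsilon$, where $q=O(\log(n/\epsilon))$ and $m=O(d^{13}\epsilon^{-2}\log^3(n/\epsilon))$.*

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $|X|_s=(\mathbb E\|X\|^s)^{1/s}$. Gradients $\nabla\psi$ are regarded as vectors. The letters $C,c$ denote positive absolute constants that may change from line to line. Dots denote directional derivatives. We put $H=Z^{\mathrm T}Z$, $H_S=(SZ)^{\mathrm T}SZ$ and $M_S=(SA)^{\mathrm T}SA$.

### 3.2 Gaussian Tools

For a standard Gaussian $a\times a'$ matrix with $a\ge a'$, and $t\ge0$,
$$\Pr[\sigma_{\max}\ge\sqrt a+\sqrt{a'}+t]\le e^{-t^2/2},\qquad \Pr[\sigma_{\min}\le\sqrt a-\sqrt{a'}-t]\le e^{-t^2/2}\tag{3}$$
(Davidson and Szarek, 2001, Theorem II.13). If $a-a'\ge4$ and $t\ge1$, then
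$$\Pr\big[1/\sigma_{\min}\ge e\,t\sqrt a/(a-a'+1)\big]\le t^{-(a-a'+1)}\tag{4}$$
(Halko et al., 2011, Proposition 10.4). We also use two standard lemmas.

**Lemma 7.** *A deterministic algorithm adaptively obtains a bounded number of products $\Gamma v$ and $\Gamma^{\mathrm T}v'$ with a standard Gaussian matrix $\Gamma$. Let $P_R$ and $P_L$ project onto the spans of the vectors $v$ and of the vectors $v'$. Fix a matrix $U$ and a vector $x$. Given the answers, $U\Gamma x$ has covariance $\|(I-P_R)x\|^2\,U(I-P_L)U^{\mathrm T}$, and its conditional mean $\hat v$ satisfies*
$$\mathbb E\|\hat v\|^2\le\|U\|_F^2\,\mathbb E\|P_Rx\|^2+\|x\|^2\,\mathbb E\|UP_L\|_F^2 .$$

*Proof.* Given the answers so far, $\Gamma$ is a known matrix plus $(I-P_L)\Gamma'(I-P_R)$ with $\Gamma'$ standard Gaussian. This follows by induction: in a suitable orthonormal basis, each new query reveals at most one row or column of the remaining Gaussian block. The covariance formula follows. By the law of total variance,
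$$\mathbb E\|\hat v\|^2=\|x\|^2\|U\|_F^2-\mathbb E\big[(\|x\|^2-\|P_Rx\|^2)(\|U\|_F^2-\|UP_L\|_F^2)\big],$$
which gives the bound. □

**Lemma 8.** *Let $\psi$ be a Borel function of finitely many independent centered Gaussians. Suppose $\psi$ is locally absolutely continuous on almost every line parallel to a coordinate axis, and $|\nabla\psi|_2<\infty$. Let $X$ be a group of the variables, each of variance $\sigma^2$, and let $J$ be a polynomial that is homogeneous linear in $X$. Then*
$$\mathbb E[\psi J]=\sigma^2\,\mathbb E\langle\nabla_X\psi,\nabla_XJ\rangle,\qquad \big|\mathbb E[\psi J]\big|\le\sigma\,|\nabla_X\psi|_2\,|J|_2 .$$

*Proof.* The Gaussian Poincaré inequality, applied to truncations of $\psi$, shows that $|\psi|_2<\infty$. The identity is integration by parts in each variable of $X$. The inequality follows from Cauchy–Schwarz and $\sigma|\nabla_XJ|_2=|J|_2$. □

## 4 Upper Bounds

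Take $S$ with independent $N(0,1/m)$ entries. Let $R=I-M_S^{-1}M$, and define
$$y_0=\mathrm{LLS}(SA,Sb),\qquad y_{t+1}=y_t+M_S^{-1}A^{\mathrm T}(b-Ay_t),\qquad \zeta_t=R^tM_S^{-1}\bar y .$$
With $z_t=\zeta_0+\dots+\zeta_t$ we have
$$y_t-y=R^t(y_0-y),\qquad z-z_t=R^{t+1}z.\tag{5}$$
Pass $t+1$ computes $b-Ay_t$ and $A\zeta_t$, and multiplies both by $A^{\mathrm T}$. This yields $y_{t+1}$ and $\zeta_{t+1}$.

We may normalize the input for the analysis. Replacing $Z$ by $Z\Theta$, with $\Theta$ invertible and upper triangular, applies one affine map to $y$ and to all the $y_t$. After the corresponding change of $\bar y$, both $\bar Z$ and the outputs below are multiplied on the right by $\Theta^{-\mathrm T}$. Moreover $\|X\Theta^{-\mathrm T}\|_{Z\Theta}=\|X\|_Z$. So we assume $H=I$ and $\|\bar y\|=1$. Then $y=0$, $\|\cdot\|_Z=\|\cdot\|_F$ and $\|\bar Z\|_Z^2=2$.

Put $\delta=\max\{\|H_S-I\|,\|H_S^{-1}-I\|\}$. Since $M_S$ is a principal submatrix of $H_S$,
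$$\|R\|\le\delta,\qquad\|M_S^{-1}\|\le1+\delta,\qquad\|y_0\|\le\delta(1+\delta).\tag{6}$$
By (3), (4) and $\|H_S^{-1}-I\|\le\|H_S^{-1}\|\|H_S-I\|$, for $s\ge2$ and $C(d+s)\le m\le n$ we have
$$|\delta|_s\le C\sqrt{(d+s)/m},\qquad |S|_s\le C\sqrt{n/m}.\tag{7}$$

### 4.1 Sketch and Differentiate

**Lemma 9.** *The gradient $G$ of $F=\bar y^{\mathrm T}y_k$ is computed by a conservative $(m,k,2)$-rule, and*
$$\|G-\bar Z\|_F\le Ck\,(1+\|S\|)\,\delta^k(1+\delta)^4 .$$

*Proof.* The function $F$ is smooth on $\mathcal U$. Differentiating the recursion gives
$$\mathrm dF=\sum_{t<k}\zeta_{k-1-t}^{\mathrm T}\big[\mathrm d(A^{\mathrm T}b)-\mathrm dM\,y_t-\mathrm dM_S\,(y_{t+1}-y_t)\big]+\zeta_k^{\mathrm T}\big[\mathrm d(A^{\mathrm T}S^{\mathrm T}Sb)-\mathrm dM_S\,y_0\big].$$
The terms with $\mathrm d(A^{\mathrm T}b)-\mathrm dM\,y_t$ require $b-Ay_t$ and $A\zeta_t$ for $t<k$. The others require $S$, $SZ$, and $y_t,\zeta_t$ for $t\le k$. All of these are known after $k$ passes.

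Let $\|\dot Z\|_F=1$. Then $\|\dot H\|\le2$, $\|\dot y\|\le2$ and $\|\dot H_S\|\le2\|S\|\sqrt{1+\delta}$. By (6),
$$\|\dot R\|\le C(1+\|S\|)(1+\delta)^3,\qquad\|\dot y_0\|\le C(1+\|S\|)(1+\delta)^4 .$$
Differentiating (5) gives $\|\dot y_k-\dot y\|\le k\delta^{k-1}\|\dot R\|\|y_0\|+\delta^k\|\dot y_0-\dot y\|$, and the claim follows. □

By Hölder's inequality and (7) with $s=O(k)$, the mean square error is at most $(n/m)(Cd/m)^k$ once $m\ge Cd$. This proves Theorem 3(a).

### 4.2 Differentiate and Sketch

**Lemma 10.** *Let $G$ be formula (1) with $y_{k-1},z_{k-1}$ in place of $y,z$. It is computed by an $(m,k,2)$-rule, and $\|G-\bar Z\|_F\le4\delta^k(1+\delta)^{k+1}$.*

*Proof.* The vectors $b-Ay_{k-1}$ and $Az_{k-1}$ are known after $k$ passes. Since $y=0$, the error is at most $2(\|y_{k-1}\|\|z_{k-1}\|+\|z_{k-1}-z\|)$. Now use (5) and (6). □

The mean square error is now at most $(Cd/m)^k$, which proves Theorem 3(b).

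## 5 The Lower Bound

We choose an input for which $f$ is close to a product of Gaussian matrices, and hide the factors among many rows of weak noise. We then estimate the correlation of the error $F-f$ with one test function in two ways. Integrating by parts in the last factor shows that the correlation is large, because the rule has too few passes. Integrating by parts in the other variables shows that it is small, because the gradient is accurate. Conservativeness is what makes these two calculations refer to the same number.

Fix a conservative rule with error $\epsilon\le1$, and set
$$K=k+1,\qquad p=\lfloor(d-1)/K\rfloor,\qquad \ell=\lfloor n/(2K)\rfloor,\qquad\eta=c_0K^{-2},\qquad\nu=\eta^2/\ell,$$
where $c_0\le1$ is a small absolute constant.

If $d<10K^2$, then $\Delta^{1/K}\le C$, and Theorem 4 follows from $m\ge d$. If $16m>\ell$, then $m\ge n/(32K)$ and it follows again. So assume $d\ge10K^2$ and $\ell\ge16m$. Then $p\ge\max\{9K,\,d/(2K)\}$, $\ell\ge n/(4K)$ and $d+K\ell\le n$.

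### 5.1 The Hard Instance

Split the unknown $x\in\mathbb R^d$ into blocks $x_1,\dots,x_K\in\mathbb R^p$, a scalar $x_{K+1}$, and a remainder $x'$. Put $x_0=1$. Define $Z^0=[A^0\ \ b^0]$ by letting $A^0x-b^0$ be the stack of
$$x_j-B_jx_{j-1}\quad(1\le j\le K+1),\qquad -N_jx_{j-1}\quad(1\le j\le K),\qquad x',$$
padded with zeros to length $n$. The $B_j$ have $N(0,1/p)$ entries. The $N_j$ have $\ell$ rows and $N(0,\nu)$ entries. All entries are independent. Note that $B_1$ and $N_1$ are columns, while $B_{K+1}=g^{\mathrm T}$ is a row.

The input is $Z=QZ^0$, where $Q$ is an independent Haar orthogonal matrix. It has full column rank whenever $N_1\ne0$. We take $\bar y$ to be the coordinate vector of $x_{K+1}$.

In this section $y_j$ denotes the $j$th block of the exact solution, with $y_0=1$. Let $\pi_0=1$ and $\pi_j=B_j\cdots B_1$, and let $\pi=(\pi_1,\dots,\pi_{K+1},0)\in\mathbb R^d$. Each Gaussian variable appears, up to sign, in exactly one position of $Z^0$. Let $\mathcal E$ be the sum of squares of the entries of $Q^{\mathrm T}(G-\bar Z)$ in these positions.

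**Lemma 11.** *If $c_0$ is small enough, then $|y_K-\pi_K|_2\le1/2$ and $\mathbb E\,\mathcal E\le CK\epsilon^2$.*

*Proof.* The least squares objective is $\|L(x-\pi)\|^2+x^{\mathrm T}\Omega x+\|N_1\|^2$. Here $L$ is block bidiagonal with identity diagonal, and $x^{\mathrm T}\Omega x=\sum_{j=2}^K\|N_jx_{j-1}\|^2$. Hence $M=L^{\mathrm T}L+\Omega$ and $y=\pi-M^{-1}\Omega\pi$. Let $\beta=\|L^{-1}\|$ and $\mu=\max_j\|N_j\|$. Bounding $\|r\|^2$ by the objective at $\pi$, we get
$$\|M^{-1}\|\le\beta^2,\quad\|y-\pi\|\le\beta^2\mu^2\|\pi\|,\quad\|r\|^2\le\mu^2(1+\|\pi\|^2),\quad\|Az\|\le\|L^{-\mathrm T}\bar y\|.\tag{8}$$

The nonzero off-diagonal blocks of $L^{-1}$ are the products $B_j\cdots B_{i+1}$. Consider a product $\Pi$ of at most $K+1$ independent $p\times p$ matrices with $N(0,1/p)$ entries. Products involving $B_1$ or $B_{K+1}$ are submatrices of such a $\Pi$.

For a unit vector $x$, $\|\Pi x\|^2$ is a product of independent $\chi^2_p/p$ variables, each with $t$th moment at most $e^{t^2/p}$. Taking $t=\lfloor p/K\rfloor\ge9$ gives $|\Pi x|_{2t}\le C$. For an independent standard Gaussian $\xi\in\mathbb R^p$, projecting $\xi$ on the top singular vector of $\Pi$ gives
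$$(t/e)^t\,\mathbb E\|\Pi\|^{2t}\le(2t-1)!!\ \mathbb E\|\Pi\|^{2t}\le\mathbb E\|\Pi\xi\|^{2t}\le(Cp)^t .$$
Thus $|\Pi|_{2t}\le C\sqrt K$. Now sum squared norms over blocks, apply Doob's inequality to the martingale $(\|\pi_j\|^2)_{j\le K}$, and apply (3) to the $N_j$. This yields
$$|\beta|_{12}\le CK^{3/2},\quad|\pi|_{12}+|L^{-\mathrm T}\bar y|_{12}\le C\sqrt K,\quad\Big|\max_{j\le K}\|\pi_j\|\Big|_{12}\le C,\quad|\mu|_{12}\le C\eta.\tag{9}$$
By (8) and Hölder's inequality, $|y-\pi|_2\le CK^{7/2}\eta^2\le Cc_0^2$. This proves the first claim.

In each row of $Z^0$, the random positions lie in the columns $\mathcal I$ of a single block $x_j$ with $0\le j\le K$, where $b$ counts as block $0$. The corresponding row $\xi^{\mathrm T}$ of $Q^{\mathrm T}(G-\bar Z)$ satisfies $\|\xi_{\mathcal I}\|^2\le\|(H^{-1})_{\mathcal{II}}\|\;\xi^{\mathrm T}H\xi$. Block inversion gives $H^{-1}=(M^{-1}\oplus0)+ww^{\mathrm T}/\|r\|^2$. Summing over rows,
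$$\mathcal E\le\Big(\beta^2+\max_{0\le j\le K}\|y_j\|^2/\|r\|^2\Big)\|G-\bar Z\|_Z^2 .$$
Averaging first over the seed and using (2),
$$\mathbb E\,\mathcal E\le2\epsilon^2\,\mathbb E\Big[\big(\beta^2\|r\|^2+\max_{0\le j\le K}\|y_j\|^2\big)\|Az\|^2\Big].$$
By (8), (9) and Hölder's inequality, this is at most $C\epsilon^2(K^4\eta^2+1+K^7\eta^4)K\le CK\epsilon^2$. □

### 5.2 What the Sketch Misses

For $j\le K$, let $S_j^B$ and $S_j^N$ be the columns of $SQ$ that multiply the rows containing $B_j$ and $N_j$. Put $W_j=S_j^BB_j+S_j^NN_j$. Given $S$ and $Q$, the sketch $SZ$ is determined by $W_1,\dots,W_K$ and $g$. Let
$$\lambda=1+\frac{36m}{p\eta^2}\le\frac{CK^5m}{d}.\tag{10}$$

**Lemma 12.** *The seed and $Q$ can be fixed so that the following hold.*

*(a) $\mathbb E\,\mathcal E\le CK\epsilon^2$, with the expectation now over the $B_j$ and $N_j$ only.*

*(b) $SZ$ has full column rank along the whole of almost every coordinate line in the variables $(B,N)$.*

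*(c) For each $j\le K$ there is a fixed matrix $T_j$ such that $\Xi_j=B_j+T_jN_j$ is independent of $W_j$, and the columns of $\Xi_j$ have covariance at most $(\lambda/p)I$.*

*Proof.* By Markov's inequality, (a) holds with probability at least $3/4$.

Along almost every coordinate line, $N_1$ never vanishes, so $Z^0$ has full column rank. Its columns stay in a fixed subspace of dimension at most $d+2\le m$, on which $SQ$ is almost surely injective. By Fubini's theorem, (b) holds with probability one.

For (c), $S_j^N$ almost surely has full row rank. Take $T_j^{\mathrm T}=-(p\nu)^{-1}(S_j^N)^\dagger S_j^B$. Corresponding columns of $W_j$ and $\Xi_j$ have cross-covariance $S_j^B/p+\nu S_j^NT_j^{\mathrm T}=0$, which gives independence.

The matrix $(S_j^N)^\dagger S_j^B$ depends only on the row space of $SQ$, which is uniformly distributed. To bound its norm we may therefore replace $SQ$ by a standard Gaussian matrix. By (3), except with probability $2Ke^{-m/2}<1/4$, we then have $\|S_j^B\|\le3\sqrt m$ and $\sigma_{\min}(S_j^N)\ge\sqrt\ell/2$ for all $j$. The column covariance $I/p+\nu T_jT_j^{\mathrm T}$ is then at most $(\lambda/p)I$. □

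From now on the seed and $Q$ are fixed in this way, so the rule is deterministic.

### 5.3 What the Passes Miss

Let $v_0=1$ and $v_j=\Xi_jv_{j-1}$. By Lemma 12(c), $\mathbb E\|v_j\|^2\le\lambda^j$. The next lemma shows that $k=K-1$ passes say little about $v_K$.

**Lemma 13.** *Every $\mathbb R^p$-valued function $h$ of the rule's output satisfies*
$$\big|\mathbb E\langle h,v_K\rangle\big|\le|h|_2\sqrt{2k^2q\,\lambda^K/p}.$$

*Proof.* Let $Y_j$ be $B_j$ stacked on $N_j$. Write $Y_j=\mathbb E[Y_j\mid W_j]+V_j\Gamma_j$, where $V_j$ is fixed and the $\Gamma_j$ are standard Gaussian matrices, independent of each other and of $(W_1,\dots,W_K,g)$. Since $\mathbb E[\Xi_j\mid W_j]=0$, we have $\Xi_j=U_j\Gamma_j$ for a fixed $U_j$. By Lemma 12(c), $\|U_j\|^2\le\lambda/p$ and $\|U_j\|_F^2\le\lambda$.

Reveal $W_1,\dots,W_K,g$ at the start. Each product with $Z$ is then determined by one right product with each $\Gamma_j$, and each product with $Z^{\mathrm T}$ by one left product with each $\Gamma_j$. Let $\mathcal F_t$ be generated by the revealed variables and these products in the first $t$ passes. Define
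$$\mathcal G_j=\sigma\big(\mathcal F_{j-1},(\Gamma_i)_{i\ne j}\big),\qquad\alpha_j=\mathbb E\,\big\|\mathbb E[v_j\mid\mathcal G_j]\big\|^2 .$$
Then $\alpha_1=0$. Conditionally on the revealed variables and on $(\Gamma_i)_{i\ne j}$, the vector $v_{j-1}$ is fixed, so Lemma 7 applies to $v_j=U_j\Gamma_jv_{j-1}$.

Let $1\le j\le k$, and let $P$ project onto the right queries made to $\Gamma_{j+1}$ in passes $1,\dots,j$. These queries are chosen before any answer of pass $j$ arrives. So $P$ is $\mathcal F_{j-1}$-measurable, and its rank is at most $kq$. The covariance formula of Lemma 7, applied to $\Gamma_j$, gives
$$\mathbb E\|Pv_j\|^2\le\alpha_j+kq\,\lambda^j/p .$$
The bound of Lemma 7, applied to $\Gamma_{j+1}$, gives
$$\alpha_{j+1}\le\lambda\,\mathbb E\|Pv_j\|^2+kq\,\lambda^{j+1}/p\le\lambda\alpha_j+2kq\,\lambda^{j+1}/p .$$
Hence $\alpha_K\le2k^2q\lambda^K/p$. Since $h$ is $\mathcal G_K$-measurable, Cauchy–Schwarz finishes the proof. □

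### 5.4 Proof of Theorem 4

Let $F$ be the function in Definition 2, and regard $\psi=F-f$ as a function of $(B,N)$. By Lemma 12(a) and (b), it satisfies the hypotheses of Lemma 8, and
$$|\nabla\psi|_2^2=\mathbb E\,\mathcal E\le CK\epsilon^2.\tag{11}$$
We estimate $\Phi=p\,\mathbb E[\psi\;g^{\mathrm T}v_K]$ in two ways.

*The correlation is large.* We have $f=g^{\mathrm T}y_K$, and $y_K$ does not depend on $g$. Lemma 8 with $X=g$ gives
$$\Phi=\mathbb E\langle\nabla_gF,v_K\rangle-\mathbb E\langle y_K,v_K\rangle .$$
Negating any $N_j$ leaves $y$ unchanged, while averaging $v_K$ over these sign changes gives $\pi_K$. Since $|\pi_K|_2=1$, Lemma 11 shows that
$$\mathbb E\langle y_K,v_K\rangle=\mathbb E\langle y_K,\pi_K\rangle\ge1/2 .$$
Up to sign, $\nabla_gF$ consists of entries of $Q^{\mathrm T}G$. Also $|\nabla_gF|_2\le|y_K|_2+|\nabla\psi|_2\le C\sqrt K$. So Lemma 13 and $p\ge d/(2K)$ give
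$$|\Phi|\ge\tfrac12-CK^2\sqrt{\lambda^Kq/d}.\tag{12}$$

*The correlation is small.* Telescoping the product,
$$g^{\mathrm T}v_K=\pi_{K+1}+\sum_{j=1}^KJ_j,\qquad J_j=g^{\mathrm T}\,\Xi_K\cdots\Xi_{j+1}\,T_jN_j\,\pi_{j-1}.$$
The polynomial $\pi_{K+1}$ is linear in each $B_j$, and $|\pi_{K+1}|_2^2=1/p$. By Lemma 8 and (11),
$$p\,\big|\mathbb E[\psi\,\pi_{K+1}]\big|\le\min_j|\nabla_{B_j}\psi|_2\le C\epsilon .$$
The polynomial $J_j$ is linear in $N_j$, and $|J_j|_2^2\le\lambda^K/p$. By Lemma 8, Cauchy–Schwarz and (11),
$$p\sum_j\big|\mathbb E[\psi J_j]\big|\le\sqrt{p\nu\lambda^K}\sum_j|\nabla_{N_j}\psi|_2\le CK\epsilon\sqrt{p\nu\lambda^K}.$$
The number of rows enters through $p\nu\le4\eta^2d/n$. As $K\eta\le1$,
$$|\Phi|\le C\epsilon+C\epsilon\sqrt{\lambda^Kd/n}.\tag{13}$$

For $\epsilon$ below an absolute constant, (12) and (13) give $1/4\le CK^2\sqrt{\lambda^K/\Delta}$. Hence $\lambda\ge c\,\Delta^{1/K}$, and (10) completes the proof. □

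The choice of norm matters little here. On the hard instance, (8) and (9) give $\mathbb E\|\bar Z\|_F^2=\mathbb E[\|r\|^2\|z\|^2+\|Az\|^2\|w\|^2]\le CK^2$. So Theorem 4 also holds for relative error in the plain Frobenius norm, with $\epsilon\sqrt{k+1}$ in place of $\epsilon$.

## 6 Very Tall Problems

We now prove Theorem 6. Regard $f$ as a function of $H$. We blend Taylor approximations of $f$ taken at random centers. The sketch identifies the nearby centers, and the few linear functionals of $H$ on which the blending weights depend. One pass then evaluates those functionals exactly. With high probability the result is locally independent of the sketch, so its derivative contains no factor $\|S\|$.

### 6.1 The Rule

Let $D=d+1$. For large constants $C_1,C_2,C_3$ and a small constant $c_1$, put
$$t=C_1\log(n/\epsilon),\quad\Lambda=C_2t,\quad\rho=\frac{c_1\epsilon}{\Lambda D^4},\quad\omega=\frac{\rho}{10D^2},\quad m=\Big\lceil\frac{C_3(D+t)}{\omega^2}\Big\rceil .$$
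We may assume $m\le n$. The seed consists of a Gaussian $S$ as in Section 4 and an independent Poisson process $\{\Theta_i\}$ on $GL_D(\mathbb R)$ whose intensity is a Haar measure. Define
$$X_i=\Theta_i^{\mathrm T}H\Theta_i-I,\qquad\hat X_i=\Theta_i^{\mathrm T}H_S\Theta_i-I .$$
Given $S$, each of $\{X_i\}$ and $\{\hat X_i\}$ is a Poisson process. By invariance of Haar measure they have the same intensity, which is proportional to $\det(I+X)^{-(D+1)/2}\,\mathrm dX$ and does not depend on $Z$. Let $\mathcal C(a)$ be the set of symmetric matrices with entries in $[-a,a]$. Scale the intensity so that $\mathcal C(\rho)$ has mass $t$.

Let $H_i=(\Theta_i\Theta_i^{\mathrm T})^{-1}$, and let $u_i,w_i$ be the vectors of (1) at $H_i$. Since $u_i^{\mathrm T}H_iw_i=0$, the first order Taylor polynomial of $f$ at $H_i$ is $F_i=f(H_i)+u_i^{\mathrm T}Hw_i$.

Fix three smooth functions with bounded derivatives:

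- $\phi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$;
- $\tau:\mathbb R\to[-1,1]$, equal to the identity on $[-1/2,1/2]$;
- $\varsigma:\mathbb R\to[1/2,\infty)$, equal to the identity on $[1,\infty)$.

Let $s_\alpha$ range over the affine functions $X\mapsto(\pm X_{jl}-\rho)/\omega$ with $j\le l$. Write $s_{i\alpha}=s_\alpha(X_i)$ and $\hat s_{i\alpha}=s_\alpha(\hat X_i)$. Define weights and costs by
$$\chi_i=\prod_\alpha\phi\big(\hat s_{i\alpha}+\tau(s_{i\alpha}-\hat s_{i\alpha})\big),\qquad\kappa_i=\Big(1+\sum_\alpha\phi(-1-\hat s_{i\alpha})\Big)\prod_\alpha\phi(\hat s_{i\alpha}-2).$$
With $\kappa=\sum_i\kappa_i$, the rule outputs the gradient in $Z$ of
$$F=f(H_S)+\phi(\kappa-\Lambda)\,\frac{\sum_i\chi_i\,(F_i-f(H_S))}{\varsigma\big(\sum_i\chi_i\big)}.\tag{14}$$

### 6.2 Analysis

**Lemma 14.** *This is a conservative one-pass rule using at most $2\Lambda+2$ products.*

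*Proof.* Only indices with $\hat X_i\in\mathcal C(\rho+3\omega)$ contribute to (14). Locally in $Z$, this confines $\Theta_i$ to a compact set. So the sums are locally finite and $F$ is smooth on $\mathcal U$.

The sketch determines $\kappa$ and its gradient. If $\kappa\ge\Lambda+1$, the output is the gradient of $f(H_S)$, which needs no products. Otherwise, call $i$ active if $\hat s_{i\alpha}\le2$ for all $\alpha$. For inactive $i$, the weight $\chi_i$ vanishes locally.

For active $i$, the value and gradient of $F_i$ require only $Zu_i$ and $Zw_i$. A factor of $\chi_i$ with $\hat s_{i\alpha}<-1$ is locally equal to $1$. Each other factor requires the products of $Z$ with two columns of $\Theta_i$. So index $i$ needs at most $2\kappa_i$ products, all of which can be chosen from the sketch. □

**Lemma 15.** *The rule has error $\epsilon$.*

*Proof.* The Poisson process is invariant under left multiplication, so we may normalize $H=I$ and $\|\bar y\|=1$ as in Section 4. Call the seed good if $\|H_S-I\|<\omega/4$, some $X_i$ lies in the interior of $\mathcal C(\rho)$, and $\kappa<\Lambda$.

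The first condition fails with probability at most $2e^{-t}$ by (3), and the second with probability $e^{-t}$. For the third, note that on $\mathcal C(\rho+3\omega)$ the intensity is constant up to an absolute factor, since $\rho\le D^{-4}$. The volume of this cube is at most $C$ times that of $\mathcal C(\rho)$, so its mass is at most $Ct$.

On this cube, $\kappa_i-1$ is at most the number of upper triangular entries of $\hat X_i$ with modulus above $\rho-2\omega$. For a uniform point of the cube, that number is binomial with mean at most $1$. The exponential formula for Poisson sums gives $\mathbb Ee^\kappa\le e^{Ct}$. Hence $\Pr[\kappa\ge\Lambda]\le e^{-t}$ for large $C_2$.

Suppose the seed is good. If $X_i$ or $\hat X_i$ lies in $\mathcal C(\rho+3\omega)$, then $\|\Theta_i\|^2\le2$, and so $|s_{i\alpha}-\hat s_{i\alpha}|<1/2$. Thus, near $Z$,
$$\chi_i=\prod_\alpha\phi(s_{i\alpha}),\qquad\sum_i\chi_i\ge1,\qquad F-f=\frac{\sum_i\chi_i(F_i-f)}{\sum_i\chi_i}.$$
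Let $\|\dot Z\|_F=1$, so that $\|\dot H\|\le2$. For active $i$ we have $\|H_i-I\|\le CD\rho$. Within spectral distance $1/2$ of $I$, the second derivative of $f$ is bounded by an absolute constant. Hence $|F_i-f|\le C(D\rho)^2$ and $|\dot F_i-\dot f|\le CD\rho$. At most $\kappa_i$ factors of $\chi_i$ are not locally constant, so $\sum_i|\dot\chi_i|\le C\Lambda/\omega$. Therefore, for small $c_1$,
$$|\dot F-\dot f|\le C\big(D\rho+\Lambda D^2\rho^2/\omega\big)\le C\Lambda D^4\rho\le\epsilon .$$

For an arbitrary seed, let $n_0$ count the $\hat X_i$ in $\mathcal C(\rho+3\omega)$. This count is Poisson with mean at most $Ct$. For these indices, $\|H_i\|$ and $\|H_i^{-1}\|=\|\Theta_i\|^2$ are at most $2(1+\delta)$. Differentiating (14) term by term bounds $\|G-\bar Z\|_F$ by a fixed polynomial in $\delta$, $\|S\|$, $n_0$, $D$ and $1/\omega$. Since $t,D,1/\omega\le m\le n$, the bounds (7) give $\mathbb E\|G-\bar Z\|_F^4\le n^C$, with $C$ independent of $C_1$.

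By Cauchy–Schwarz, bad seeds contribute at most $2n^{C/2}e^{-t/2}\le\epsilon^2$ to the mean square error, for large $C_1$. The total is at most $2\epsilon^2=\epsilon^2\|\bar Z\|_Z^2$. □

Lemmas 14 and 15 prove Theorem 6.

## 7 Related work

Liao et al. (2020) give upper bounds for two particular rules, and the rules of Section 4 are multi-pass variants of theirs. They use the iteration of Pilanci and Wainwright (2016) with a fixed sketch. That discretization and differentiation need not commute is an old observation (Sirkes and Tziperman, 1997).

The convergence of differentiated iterations was studied by Gilbert (1992). Griewank et al. (1993) discuss leaving the preconditioner undifferentiated, and Bolte et al. (2023) analyze differentiating only the last step. The closest lower bound we know is that of Scieur et al. (2022), who show that unrolling a first order method on quadratics is at least as hard as the optimization itself. That bound involves no sketch and does not depend on $n$. We know of no earlier result separating conservative gradient rules from unrestricted ones.

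Matrix-vector lower bounds for solving linear systems are due to Braverman et al. (2020) and Dereziński et al. (2026). They concern the solution alone, in a model without a sketch.

Several of our ingredients are borrowed. The conditioning in Lemma 7 appears, for example, in Bayati and Montanari (2011) and Simchowitz et al. (2018). Lemma 13 is a Gaussian form of pointer chasing (Nisan and Wigderson, 1993). Testing an error against a score-like function by parts is the idea behind the van Trees inequality (Gill and Levit, 1995). Section 6 combines the interpolation scheme of Shepard (1968) with the shared random rounding used in replicable learning (Impagliazzo et al., 2022).

## 8 Discussion and Future Work

The reverse mode error of "sketch and differentiate" cannot be removed by rewriting the solver. When $n$ is polynomially larger than $d$, a rule with a sketch of nearly linear size and a constant number of products must give up either accuracy or conservativeness. An AD library that wants accurate gradients at that cost therefore needs a custom derivative rule or a stop-gradient operation.

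Several questions remain. For $n\gg d^2$ our bounds do not match. With constant $\epsilon$, one pass and $\Theta(\log n)$ products, they place the sketch size between $d^{3/2}$ and $\min\{\sqrt{nd},d^{13}\}$, up to logarithms. We have not optimized the exponent $13$, and Theorem 6 counts only access to the data, not arithmetic. Removing the factor $k^5$ from Theorem 4 would settle the number of passes needed when $m=O(d)$ and $n=d^\gamma$ for a constant $\gamma>1$. Finally, the lower bound concerns oblivious sketches and mean square error. It does not cover data-dependent sketches, or rules that are allowed very large errors on rare seeds.

## References

M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory*, 57(2), 2011.

J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Programming*, 188, 2021.

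J. Bolte, E. Pauwels, and S. Vaiter. One-step differentiation of iterative algorithms. arXiv:2305.13768, 2023.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

J. C. Gilbert. Automatic differentiation and iterative processes. *Optim. Methods Softw.*, 1, 1992.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

A. Griewank, C. Bischof, G. Corliss, A. Carle, and K. Williamson. Derivative convergence for iterative equation solvers. *Optim. Methods Softw.*, 2, 1993.

N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53(2), 2011.

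R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In *STOC*, 2022.

H. Liao, B. A. Pearlmutter, V. K. Potluru, and D. P. Woodruff. Automatic differentiation of sketched regression. In *AISTATS*, 2020.

N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 22(1), 1993.

M. Pilanci and M. J. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. *JMLR*, 17, 2016.

V. Rokhlin and M. Tygert. A fast randomized algorithm for overdetermined linear least-squares regression. *PNAS*, 105(36), 2008.

T. Sarlós. Improved approximation algorithms for large matrices via random projections. In *FOCS*, 2006.

D. Scieur, Q. Bertrand, G. Gidel, and F. Pedregosa. The curse of unrolling: rate of differentiating through optimization. arXiv:2209.13271, 2022.

D. Shepard. A two-dimensional interpolation function for irregularly-spaced data. In *ACM National Conference*, 1968.

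M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

Z. Sirkes and E. Tziperman. Finite difference of adjoint or adjoint of finite difference? *Monthly Weather Review*, 125(12), 1997.

D. P. Woodruff. Sketching as a tool for numerical linear algebra. *Found. Trends Theor. Comput. Sci.*, 10(1–2), 2014.
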